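# The best working covariance for GLS random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF-GLS estimates a non-linear covariate effect from spatially dependent data by averaging trees whose leaf values are fitted by generalized least squares (GLS). For one tree, the Gauss–Markov theorem says that the best working covariance is the true one. We ask whether the same holds for the forest. For splits that do not use the responses, we derive the asymptotic covariance of any two GLS trees, allowing irregular locations and arbitrary leaf sizes of at least two. Each tree behaves as if a nugget had been added to its working covariance. On a lattice, with $k$ points per leaf, this gives the forest variance in closed form. For correlated errors, the true covariance is never optimal unless the trees asymptotically coincide. The optimum is obtained by soft-thresholding the spectral density. The true covariance loses at most a factor $1+2/\sqrt3$, and this constant is sharp for every $k\ge2$. When the true precision matrix is diagonally dominant, subtracting an explicit constant from the diagonal of the covariance makes median forests optimal for both estimation and kriging.

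**Keywords:** Spatial, random forests, generalized least squares, Gauss–Markov theorem, nugget.

## 1 Introduction

The spatial mixed model $Y_i=m(X_i)+\epsilon_i$ separates the effect of a covariate $X_i\in[0,1]^D$ from an error that is correlated across the locations $\ell_i\in\mathbb R^d$. Saha, Basu and Datta (2023) proposed estimating $m$ by RF-GLS, a version of the random forest (RF) of Breiman (2001) in which every least squares step becomes a GLS step. The user supplies a working covariance matrix $\Sigma$. Their recommendation is to estimate the true covariance $\Sigma_0$, and they call the forest with $\Sigma=\Sigma_0$ the oracle.

Their simulations show large gains over RF with a minimum leaf size of five. The available theory proves consistency when the average leaf size diverges (Saha, Basu and Datta, 2023; Saha and Datta, 2023). It does not say how large the gain is, or whether the oracle choice maximizes it.

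Results for related estimators favour the true covariance. Efficiency gains are known for kernel smoothers whose windows contain many points (Xiao et al., 2003), and for the estimator of Wang (2003) the true covariance is optimal. The closest work on forests is by Young and Bühlmann (2025). For independent clusters, they bound the variance of a subsampled forest by a multiple of the variance of one tree, and choose weights to minimize the latter.

We show that the tree and the forest have different optimal weights. A GLS tree corrects each response using the residuals at nearby locations. Those residuals are contaminated by the noise in their own leaves, so the tree discounts them, as kriging does in the presence of a nugget. Averaging over trees removes the contamination but retains the discount. A forest should therefore use a working covariance with a smaller nugget than the true one.

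A similar implicit regularization is known for sketched ridge regression, where a negative ridge penalty can be optimal (LeJeune et al., 2024; Patil and LeJeune, 2024). Equation (5) below is their equation for the implicit penalty, applied to $\Sigma^{-1}$. Their ensemble theory assumes independent, asymptotically free sketches. The membership matrices of trees are sparse and mutually dependent, and the variance of a forest comes from their overlap. The general idea of under-regularizing the members of an ensemble goes back at least to Sollich and Krogh (1996).

### 1.1 Theoretical contributions

(i) ***Covariance of GLS trees.*** Theorem 3.1 gives the covariance of any two leaf values for irregular locations, unequal leaves and a misspecified working covariance. Diagonal dominance is not needed. On a lattice, Theorem 3.2 gives a closed form.

(ii) ***A Gauss–Markov theorem for forests.*** Theorem 3.3 identifies the best working covariance. It shows that the true covariance is strictly suboptimal, by a factor whose supremum is exactly $1+2/\sqrt3$. Corollary 3.1 transfers this to the integrated risk of median forests.

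(iii) ***Kriging and adaptive splits.*** Proposition 3.1 shows that the same nugget appears in spatial prediction. It also allows $o(n/\log n)$ splits per tree to be chosen from the responses.

Section 2 introduces the hidden nugget. Section 3 states the results, and Section 4 evaluates them numerically. Section 5 proves the variance formulas, and Section 6 discusses their scope. The remaining proofs are in the Supplementary Materials.

### Notations

We write $\circ$ for the entrywise product, $|M|$ for the entrywise absolute value, and $\|\cdot\|$ for the Euclidean or spectral norm. The mean row sum of a matrix is $\langle M\rangle$, and the mean entry of a vector is $\langle v\rangle$. An integral without a differential is an average over frequencies in $[-\pi,\pi]^d$. Positive constants $c,C$ may change between lines, but never depend on $n$ or on the partitions.

## 2 Method

### 2.1 Review of RF-GLS

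The $X_i$ are i.i.d. with a continuous distribution and are independent of the centered error vector $\epsilon$. If a tree has leaf membership matrix $Z$, its leaf values are
$$\hat\beta=(Z^\top\Sigma^{-1}Z)^{-1}Z^\top\Sigma^{-1}Y .$$
Write $PY=Z\hat\beta$ for the fitted values. The tree estimate $m_n(x;\Theta)$ is the value of the leaf containing $x$, where $\Theta$ is a randomization independent of the data. The forest is $\bar m_n(x)=\mathbb E_\Theta m_n(x;\Theta)$. A finite forest corresponds to $\Theta$ uniform on its trees. As in the theory of Saha, Basu and Datta (2023), each tree uses the whole sample.

**Assumption 1** (Splits). The partition is determined by $\Theta$ and the unordered set $\mathcal X=\{X_1,\dots,X_n\}$. Every leaf contains at least two observations.

This covers median forests, and also splits learned from an independent sample. Given $\mathcal X$, the covariate values are matched to the locations by a uniform random permutation $\sigma$. We write $\mathbb E_\sigma$ for the average over this permutation. Variances and covariances are taken over $\epsilon$ alone.

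**Assumption 2** (Covariances). For some $c_0>0$, the locations are at least $c_0$ apart, $\Sigma\succeq c_0I$, and
$$|\Sigma_{ij}|+|\Sigma_{0,ij}|\le c_0^{-1}e^{-c_0\|\ell_i-\ell_j\|}.$$

The eigenvalues of $\Sigma$ then lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$, and $\|P\|\le\sqrt{\Lambda/\lambda}$.

### 2.2 Leave-one-out form of a GLS tree

Write $j\sim i$ if $j\ne i$ and the two observations share a leaf. Consider positive vectors $s,\kappa$ satisfying
$$1/\kappa_i=\sum_{j\sim i}1/s_j.\tag{1}$$
Put $S=\operatorname{diag}(s)$, $K=\operatorname{diag}(\kappa)$ and $B_{ij}=(\kappa_i/s_j)\mathbb I(j\sim i)$. Thus $B$ averages over the other members of a leaf. For a leaf $L$, let $p$ be the probability vector on $L$ proportional to $1/s_i$.

**Lemma 2.1.** Let $U=\Sigma^{-1}(I-P)$ and $T=P+SU$. Under (1),
$$\hat\beta_L=p^\top TY,\qquad I-T=(\Sigma-S)U,\qquad I-BT=(\Sigma+K)U.\tag{2}$$

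With $A=(\Sigma-S)(\Sigma+K)^{-1}$, it follows that
$$T=(I-A)+ABT.\tag{3}$$
So a leaf value is an average of adjusted responses $\tilde Y=TY$, which satisfy $\tilde Y=Y-A(Y-B\tilde Y)$. This resembles the iterated Papadakis adjustment for field trials (Bartlett, 1978). We choose $s$ so that $A$ also leaves one observation out:
$$s_i=\min_{u:\,u_i=1}\Big\{u^\top\Sigma u+\sum_{j\ne i}\kappa_ju_j^2\Big\}.\tag{4}$$

**Lemma 2.2.** Equations (1) and (4) have a unique positive solution. It satisfies $\lambda\le s_i\le\Lambda$. Row $i$ of $I-A$ attains the minimum in (4), so $A_{ii}=0$.

In words, $s_i$ is the working variance of kriging location $i$ from the others, when each other location $j$ carries an extra nugget $\kappa_j$. We call $\kappa$ the *hidden nugget*. Systems of this type are known as cavity equations (Opper and Winther, 2001).

## 3 Efficiency

### 3.1 Assumptions

Closed forms require a regular design. Call a spectral density *admissible* if it is even and positive, and its Fourier coefficients decay exponentially. We normalize it so that these coefficients are the covariances.

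**Assumption 3** (Regular design). The locations form a box in $\mathbb Z^d$ with all sides at least $n^{c_0}$. The matrices $\Sigma_0$ and $\Sigma$ have admissible spectral densities $f$ and $g$. Every leaf contains exactly $k$ observations, for a fixed $k\ge2$.

This implies Assumption 2. Define the scalar $\kappa=\kappa(g)>0$ by
$$\int\frac{\kappa}{g+\kappa}=\frac1k,\tag{5}$$
and set
$$h=\frac{k\kappa}{g+\kappa},\qquad \eta(g)=\int fh^2,\qquad \gamma(g)=\frac{\int h^2-1}{k-1},\qquad \Psi_g(\theta)=\frac{\eta(g)}{1-\theta\gamma(g)}.$$
Since $\int h=1$ and $0<h\le k$, we have $0\le\gamma<1$. These definitions also apply to any bounded $g\ge0$ with $\int\mathbb I(g=0)<1/k$. Finally, let $H=1/\int f^{-1}$. This is the variance of kriging one error from all the others.

### 3.2 Main results

Consider two trees, and mark the quantities of the second with primes. Using Lemma 2.2, put
$$G=(A\circ A')(B\circ B'),\qquad N=(I-A)\Sigma_0(I-A')^\top .$$

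**Theorem 3.1** (General design). Under Assumptions 1 and 2, the series $\psi=\sum_{r\ge0}G^r\operatorname{diag}N$ converges. For leaves $L,L'$ of the two trees, with $k_0=\min(|L|,|L'|)$,
$$\mathbb E_\sigma\Big|\operatorname{Cov}(\hat\beta_L,\hat\beta'_{L'})-\sum_{i\in L\cap L'}p_ip_i'\psi_i\Big|\le\frac C{k_0}\Big(\frac{k_0}n\Big)^c.$$
If the trees and leaves coincide and $\Sigma=\Sigma_0$, the sum equals $(\sum_{i\in L}1/s_i)^{-1}$.

Define the *overlap* of two trees with leaves of size $k$ by
$$\theta=\frac{\#\{(i,j):i\sim j\text{ and }i\sim'j\}}{n(k-1)}\in[0,1].$$

**Theorem 3.2** (Regular design). Under Assumptions 1 and 3, uniformly over trees and leaves,
$$\mathbb E_\sigma\operatorname{Cov}(\hat\beta_L,\hat\beta'_{L'})=\frac{|L\cap L'|}{k^2}\Psi_g(\theta)+O(n^{-c}).$$

Now let $L,L'$ be the leaves containing $x$ under independent randomizations $\Theta,\Theta'$. Put $\omega(x)=\mathbb E_{\Theta,\Theta'}|L\cap L'|/k^2$, and let $\nu_x$ be the law of $\theta$ reweighted by $|L\cap L'|$. Averaging Theorem 3.2 gives
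$$\mathbb E_\sigma\operatorname{Var}\bar m_n(x)=\omega(x)\,\mathcal V_{\nu_x}(g)+O(n^{-c}),\qquad \mathcal V_\nu(g)=\int\Psi_g(\theta)\,d\nu(\theta).\tag{6}$$

Neither $\omega$ nor $\nu_x$ depends on $g$. RF corresponds to $g=1$, for which $\mathcal V_\nu=\int f$. A single tree corresponds to the point mass $\nu=\delta_1$. For rectangular cells and uniform covariates, Section S3 shows that $\int\omega(x)dx\ge c/\log^Dn$ with probability tending to one. The remainder in (6) is then negligible after integration over $x$.

**Theorem 3.3** (Gauss–Markov theorem for forests). Let $f$ be admissible and non-constant, let $k\ge2$, and let $\nu$ be a probability law on $[0,1]$. Write $\mathcal V^*_\nu$ for the infimum of $\mathcal V_\nu(g)$ over admissible $g$.

(a) If $\nu=\delta_1$, then $\mathcal V_\nu^*=\mathcal V_\nu(f)=(k-1)\kappa(f)$. For every other $\nu$, we have $\mathcal V_\nu(f-t)<\mathcal V_\nu(f)$ for all small $t>0$.

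(b) $\mathcal V^*_\nu=\inf_t\mathcal V_\nu\big((f-t)_+\big)$, where $t\ge0$ ranges over thresholds with $\int\mathbb I(f\le t)<1/k$.

(c) The true covariance satisfies
$$\mathcal V_\nu(f)\le\Big(1+\frac2{\sqrt3}\Big)\mathcal V^*_\nu .$$
For every $k$, the supremum over $f$ of $\mathcal V_{\delta_0}(f)/\mathcal V^*_{\delta_0}$ equals this constant.

(d) $\mathcal V^*_\nu\ge H$. For $\nu=\delta_0$, equality holds if and only if $k\min f\ge H$. If $k\min f>H$, it is attained by the *deflated* working covariance
$$\Sigma=\Sigma_0-(H/k)I.\tag{7}$$

The case $\nu=\delta_0$ describes a standard forest. A median tree picks a coordinate uniformly and independently at each node, and cuts between the two middle observations (Duroux and Scornet, 2018; Arnould, Boyer and Scornet, 2023). Let
$$\operatorname{MISE}(g)=\mathbb E\Big[\int\{\bar m_n(x)-m(x)\}^2dx\;\Big|\;\mathcal X\Big].$$

**Corollary 3.1** (Median forests). Suppose that Assumption 3 holds, that $X_i$ is uniform on $[0,1]^D$ with $D\ge2$, and that $m$ is Lipschitz. Let $n=k2^q$, and grow median trees to depth $q$. As $q\to\infty$, we have $\mathbb E\theta\to0$ and
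$$\frac{\operatorname{MISE}(g)}{\operatorname{MISE}(1)}\longrightarrow\frac{\eta(g)}{\int f}\quad\text{in probability.}$$

In particular, for every leaf size there are error processes for which a misspecified working covariance more than halves the risk of oracle RF-GLS.

### 3.3 Kriging and adaptive splits

For averages over the sample, Assumption 1 can be weakened. Let $\hat{\mathbf m}=\mathbb E_\Theta PY$. Let $\Delta_n$ be the expected mean squared deviation of the values $m(X_i)$ from their leaf averages.

**Proposition 3.1.** Suppose that Assumption 3 holds and the errors are Gaussian. Let each partition be selected, with any use of the data, from a list determined by $(\mathcal X,\Theta)$. Suppose the list contains at most $e^{a_n}$ partitions with leaves of size $k$, where $1\le a_n\le n$. With $r_n=n^{-c}+\sqrt{a_n/n}$,
$$\mathbb E\Big|\frac1n\|\mathbb E_\Theta P\epsilon\|^2-\mathbb E_{\Theta,\Theta'}\frac{1+(k-1)\theta}{k^2}\Psi_g(\theta)\Big|\le Cr_n,\tag{8}$$
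$$\frac1n\mathbb E\big\|\Sigma^{-1}(Y-\hat{\mathbf m})-(\Sigma+\kappa I)^{-1}\epsilon\big\|^2\le C(\mathbb E\theta+\Delta_n+r_n).\tag{9}$$

For example, the first $t_n$ splits may maximize the GLS split criterion of Saha, Basu and Datta (2023) over cuts leaving multiples of $k$ on each side, with the later splits ignoring the responses. Then $a_n=O(t_n\log n)$, so $r_n\to0$ when $t_n\log n/n\to0$.

RF-GLS predicts the errors at $n$ new locations by $\Gamma\Sigma^{-1}(Y-\hat{\mathbf m})$, where $\Gamma$ is their cross-covariance with $\epsilon$. Suppose that $\|\Gamma\|$ is bounded and that the right side of (9) vanishes, as it does for median forests. The following equivalences then hold in mean square.

- Oracle RF-GLS gives $\Gamma(\Sigma_0+\kappa I)^{-1}\epsilon$, which is oversmoothed.
- Kriging the residuals of RF with the true covariance gives $(1-1/k)\Gamma\Sigma_0^{-1}\epsilon$, because $\kappa(1)=1/(k-1)$.
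- The deflated choice (7) has $\kappa=H/k$ and gives $\Gamma\Sigma_0^{-1}\epsilon$, the best linear predictor.

### 3.4 Examples

**Matérn processes.** A Matérn process with nugget $\tau^2$, sampled on a lattice, has an admissible spectral density. Deflation replaces $\tau^2$ by $\tau^2-H/k$. This number may be negative, provided that $\Sigma$ stays positive definite. Diagonal dominance, which the existing consistency theory imposes on the working precision matrix, guarantees this when it holds for the true one.

**Proposition 3.2.** If the true precision matrix on $\mathbb Z^d$ is strictly diagonally dominant, then $k\min f>H$ for every $k\ge2$. For $k\ge3$, we also have $\eta(f)/H\le1+1/\{k(k-2)\}$.

**Autoregressive time series.** For AR(1) errors with parameter $\phi$, put $w=\{(1-\phi^2)/(1+\phi^2)\}^2$. Then $\int f/H=w^{-1/2}$, and
$$v:=\frac{\Psi_f(1)}H=\frac{2k-1}{k-1+\sqrt{(k-1)^2+w(2k-1)}},\qquad\frac{\eta(f)}H=\frac{v^2(k-1+wv)}k.\tag{10}$$

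## 4 Illustrations

The table evaluates $\mathcal V_\nu(g)/H$ for AR(1) errors from (10). The two GLS forest columns use $\nu=\delta_0$.

| $\phi$ | $k$ | RF | Oracle tree | Oracle forest | Deflated forest |
|---|---|---|---|---|---|
| 0.5 | 2 | 1.667 | 1.228 | 1.088 | 1 |
| 0.5 | 5 | 1.667 | 1.073 | 1.010 | 1 |
| 0.9 | 2 | 9.526 | 1.488 | 1.125 | 1 |
| 0.9 | 5 | 9.526 | 1.123 | 1.012 | 1 |

For these errors, leaves of size five already capture almost all of the possible gain. The losses approaching $1+2/\sqrt3\approx2.155$, constructed in Section S2, come from spectra that are very small on a fraction close to $1/k$ of the frequencies.

## 5 Proof of the variance formulas

We expand (3) in powers of $AB$. The matrix $A$ links observations that are close in space, while $B$ links those that share a leaf. The two structures are matched at random, so two paths that alternate between them rarely meet unless they are identical.

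### 5.1 Alternating products

Condition on $\mathcal X,\Theta,\Theta'$. A matrix or vector is *spatial* if it is non-random when indexed by locations. It is *leafwise* if it is non-random when indexed by covariate values.

**Lemma 5.1.** Let $W_1,\dots,W_r$ be non-negative matrices with zero diagonals, and with row and column sums at most one. Suppose $W_j$ is spatial for odd $j$ and leafwise for even $j$. Let $p$ be a leafwise probability vector. Let $v\in[0,1]^n$ be leafwise if $r$ is odd and spatial if $r$ is even. Then
$$\big|\mathbb E_\sigma\,p^\top W_1\cdots W_rv-\langle W_1\rangle\cdots\langle W_r\rangle\langle v\rangle\big|\le r(r+1)/n.$$

Call a random matrix *S-bounded* if its absolute entries are dominated by a spatial matrix with row and column sums at most $C$. Define *L-bounded* in the same way, using a leafwise matrix.

**Lemma 5.2.** Let $A,A',N$ be S-bounded and $B,B'$ be L-bounded. Suppose $A,A',B,B'$ have zero diagonals, and $|p|,|p'|$ are each at most $C$ times a leafwise probability vector. With $G=(A\circ A')(B\circ B')$,
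$$\mathbb E_\sigma\Big|p^\top(AB)^rN\{(A'B')^{r'}\}^\top p'-\mathbb I(r=r')(p\circ p')^\top G^r\operatorname{diag}N\Big|\le C^{r+r'+1}/n.$$

This is a quantitative relative of freeness over the diagonal (Au et al., 2021). It allows the matrices to depend on $\sigma$ in any way, which we need because the hidden nugget does.

### 5.2 Proof of Theorem 3.1

*Boundedness.* We use the argument of Combes and Thomas (1973). Fix $j$, and conjugate $\Sigma+K$ by the diagonal matrix with entries $e^{c\|\ell_i-\ell_j\|}$. Entry $(i,l)$ changes by at most $|\Sigma_{il}|(e^{c\|\ell_i-\ell_l\|}-1)$. For small $c$, this perturbation has norm at most $\lambda/2$. Hence
$$|[(\Sigma+K)^{-1}]_{ij}|\le(2/\lambda)e^{-c\|\ell_i-\ell_j\|}.$$
Since $A=I-(S+K)(\Sigma+K)^{-1}$ and $s_i,\kappa_i\le\Lambda$, the matrices $A,A',N$ are S-bounded. Within a leaf $L$, we have $B_{ij}\le C/(|L|-1)$ and $p_i\le C/|L|$. So Lemma 5.2 applies. Also $\|T\|\le C$.

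*Contraction.* Equation (1) gives $(B\circ B)s=\kappa$. Lemma 2.2 gives
$$s=\operatorname{diag}\{(I-A)\Sigma(I-A)^\top\}+(A\circ A)\kappa.\tag{11}$$
Each entry of the first term is at least $\lambda$. Thus $(A\circ A)\kappa\le\rho s$, where $\rho=1-\lambda/\Lambda$. Two applications of the Cauchy–Schwarz inequality give $|G|\sqrt{s\circ s'}\le\rho\sqrt{s\circ s'}$. The row sums of $|G^r|$ are therefore at most $C\rho^r$, and $\psi$ converges. For identical trees with $\Sigma=\Sigma_0$, equation (11) shows that $\psi=s$. This proves the last assertion of the theorem.

*Truncation.* The covariance equals $w^\top\Sigma_0w'$, where $w=T^\top p$ and $\|w\|^2\le C/k_0$. Iterating (3) gives
$$w^\top=\sum_{r<J}p^\top(AB)^r(I-A)+z^\top,\qquad z^\top=p^\top(AB)^JT.$$
Apply Lemma 5.2 to two copies of the first tree, with $N=I$ and $r=r'=J$. For a large constant $C_1$, we obtain
$$\mathbb E_\sigma\|z\|^2\le C\delta/k_0,\qquad\delta=\rho^J+C_1^Jk_0/n.$$
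The same bound holds for $z'$. Dropping $z$ and $z'$ therefore changes the covariance by at most $C(\sqrt\delta+\delta)/k_0$ in $\mathbb L_1$.

By Lemma 5.2, the remaining $J^2$ terms sum to $\sum_{r<J}(p\circ p')^\top G^r\operatorname{diag}N$, with $\mathbb L_1$ error at most $C_1^J/n$. Completing the series costs $C\rho^J/k_0$. The choice $J=\lceil\log(n/k_0)/(2\log C_1)\rceil$ finishes the proof. ∎

### 5.3 Proof of Theorem 3.2

Apply Lemma 2.1 with the constants $\kappa_i=\kappa(g)$ and $s_i=s=(k-1)\kappa$. Then $B$ is the plain average over the other members of a leaf. We prove that, for any leafwise probability vectors $p,p'$,
$$\mathbb E_\sigma\,p^\top T\Sigma_0T'^\top p'=(p^\top p')\Psi_g(\theta)+O(n^{-c}).\tag{12}$$
The theorem is the case of uniform vectors on $L$ and $L'$.

Let $a_\ell$ be the Fourier coefficients of $1-h$. They decay exponentially because $h$ is real analytic. They satisfy $a_0=0$ and $\sum_\ell a_\ell^2=(k-1)\gamma$. For this proof, take $A=A'=(a_{\ell_i-\ell_j})$, which is spatial with zero diagonal. Let $b_i$ be the sum of $|a_{\ell_i-\ell}|$ over $\ell$ outside the box, so that $\langle b\rangle\le Cn^{-c}$.

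Since $(1-h)(g+\kappa)=g-s$, the matrix $R=(\Sigma-sI)-A(\Sigma+\kappa I)$ consists of the convolution terms from outside the box. Its $i$th absolute row sum is thus at most $Cb_i$. By (2),
$$T=(I-A)+ABT-RU.$$
The remainder $z$ of Section 5.2 now has an extra term, of norm at most $C\sum_{r<J}p^\top(|A|B)^rb$. This quantity is at most $C^J$, and by Lemma 5.1 its mean is at most $C^Jn^{-c}$. Its second moment is therefore at most $C^{2J}n^{-c}$. The row sums of $G$ are at most $\gamma<1$. The truncation argument, with $J$ a small multiple of $\log n$, shows that the left side of (12) equals
$$\sum_{r\ge0}\mathbb E_\sigma(p\circ p')^\top G^r\operatorname{diag}N+O(n^{-c}).$$

We have
$$N_{ii}=\eta+O(b_i),\qquad\langle A\circ A\rangle=(k-1)\gamma+O(n^{-c}),\qquad\langle B\circ B'\rangle=\theta/(k-1).$$
If $\gamma=0$, then $A=0$ and (12) follows. Otherwise, apply Lemma 5.1 to the factors $(A\circ A)/\{(k-1)\gamma\}$ and $(k-1)B\circ B'$. The $r$th term equals
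$$(p^\top p')\,\gamma^r\{\theta^r\eta+O((r+1)^2n^{-c})\}.$$
Summing over $r$ proves (12). ∎

## 6 Discussion

Tuning the working covariance for one tree does not tune it for the forest. The difference is a nugget that can be computed from the spectrum, the leaf size and the overlap between trees.

The variance formula covers irregular designs, but the optimality results are proved for lattices with equal leaves and known covariance parameters. Proposition 3.1 allows adaptive upper splits, but controls only averages over the sample. We have not treated trees that use the responses at every split down to leaves of bounded size, or the resampling of contrasts in the full RF-GLS algorithm.

# Supplementary Materials

## S1 Proofs of the lemmas

**Proof of Lemma 2.1.** The normal equations give $Z^\top U=0$, so each column of $U$ sums to zero on each leaf. Hence $p^\top SU=0$ and $BSU=-KU$. The columns of $P$ are constant on leaves, so $BP=P$. The three identities now follow from $I-P=\Sigma U$. ∎

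**Proof of Lemma 2.2.** For any $\kappa\ge0$, the minimum in (4) lies in $[\lambda,\Sigma_{ii}]$. Applying (4) and then (1) defines a continuous, monotone map $\Phi:[0,\infty)^n\to(0,\Lambda]^n$. It has a fixed point by Brouwer's theorem.

Since $u^\top\Sigma u>0$, we have $\Phi(t\kappa)<t\Phi(\kappa)$ in every coordinate when $t>1$. If two fixed points had $t=\max_i\kappa_i/\tilde\kappa_i>1$, then $\kappa\le\Phi(t\tilde\kappa)<t\tilde\kappa$, a contradiction. This proves uniqueness.

Finally, the objective in (4) is $u^\top(\Sigma+K)u-\kappa_i$. Thus $s_i+\kappa_i=1/[(\Sigma+K)^{-1}]_{ii}$, and the minimizer is row $i$ of $(S+K)(\Sigma+K)^{-1}=I-A$. ∎

**Proof of Lemma 5.1.** The expectation is the mean reward of the following walk. Start at a covariate value drawn from $p$ and cross to its location. Jump according to $W_1$, cross to the covariate value of the new location, jump according to $W_2$, and continue. Missing row mass kills the walk. After the last jump, cross once more and collect $v$.

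In an ideal walk, every crossing lands at an independent uniform point. Its mean reward is $\langle W_1\rangle\cdots\langle W_r\rangle\langle v\rangle$. Couple the two walks by revealing $\sigma$ only as needed, using the ideal draw and redrawing if that point is already matched. They agree unless the ideal walk repeats a location or a covariate value.

The ideal walk visits at most $r+1$ points of each kind. The two ends of a jump differ, because the diagonals vanish. For any other pair of the same kind, the later point equals the earlier one with probability at most $1/n$. Indeed, it is either uniform or one jump away from a fresh uniform point, and the column sums are at most one. A union bound over the $r(r+1)$ pairs completes the proof. ∎

**Proof of Lemma 5.2.** Call $u^\top W_1\cdots W_ju'$ an *error term* if:

- $j$ is odd and every factor has zero diagonal;
- the factors are alternately S-bounded and L-bounded, starting with an S-bounded one;
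- $|u|$ and $|u'|$ are dominated by multiples of leafwise probability vectors.

A probability vector has mean entry $1/n$. By domination and Lemma 5.1, the $\mathbb L_1$ norm of an error term is at most $(j^2+j+1)/n$ times the product of its bounding constants.

Replacing $N$ by its diagonal part $\Delta$ creates one error term. If $r,r'\ge1$, the middle of the product is now $B\Delta B'^\top$. This matrix is L-bounded, with diagonal $(B\circ B')\operatorname{diag}N$. Replacing it by its diagonal part $\Delta_1$ creates another error term. The middle is then $A\Delta_1A'^\top$, which is S-bounded with diagonal $G\operatorname{diag}N$. We repeat these steps.

If $r=r'$, we end with $(p\circ p')^\top G^r\operatorname{diag}N$. If $r>r'$, we end with $p^\top(AB)^{r-r'-1}A\,(B\Delta_*p')$ for a diagonal matrix $\Delta_*$, and this is itself an error term. The case $r<r'$ is symmetric. There are at most $r+r'+2$ error terms, and for each the product of the bounding constants is at most $C^{r+r'+1}$. ∎

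## S2 Proof of Theorem 3.3

The definition of $h$ gives $gh^2=\kappa h(k-h)$, so
$$\int gh^2=(k-1)\kappa(1-\gamma).\tag{S1}$$
The left side of (5) is strictly increasing in $\kappa$. Consequently $\kappa,\eta,\gamma$ are continuous under bounded convergence in measure of $(f,g)$, provided the limit satisfies $\int\mathbb I(g=0)<1/k$. We may therefore approximate even non-negative functions by their Fejér means, which are admissible.

**(a)** By (S1), $\Psi_f(1)=(k-1)\kappa(f)$. For any $h$ with $\int h=1$, the Cauchy–Schwarz inequality and (5) give $\int\{f+\kappa(f)\}h^2\ge k\kappa(f)$. This rearranges to $\eta\ge(k-1)\kappa(f)(1-\gamma)$. Thus $\Psi_g(1)\ge\Psi_f(1)$ for every $g$.

Next take $g=f-t$ with $t<\min f$, and put $\mu=\kappa-t$. Then $h=b/(f+\mu)$, where $b=k\kappa=1/\int(f+\mu)^{-1}$. Writing dots for derivatives in $\mu$, we have
$$\dot b=\int h^2,\qquad\dot t=\frac1k\int h^2-1<0,\qquad(k-1)\dot\gamma=\frac2b\Big\{\Big(\int h^2\Big)^2-\int h^3\Big\}<0.$$
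The last inequality is Cauchy–Schwarz, and it is strict because $h$ is not constant. From $\eta=b-\mu\int h^2$ we get $\dot\eta=-(k-1)\mu\dot\gamma$. Hence
$$\frac{d}{d\mu}\log\Psi_g(\theta)=|\dot\gamma|\Big\{\frac{(k-1)\mu}\eta-\frac\theta{1-\theta\gamma}\Big\}.$$
For $t\le0$ we have $f\le g$ and $\kappa\le\mu$, so (S1) gives $\eta\le(k-1)\mu(1-\gamma)$. The expression in braces is then at least
$$\frac{1-\theta}{(1-\gamma)(1-\theta\gamma)}.$$
So $\mathcal V_\nu(f-t)$ is non-increasing in $t$ on $(-\infty,0]$. Its derivative at $t=0$ is strictly negative unless $\nu=\delta_1$.

**(b)** For $\mu\ge0$, let $h_\mu=\min\{k,b_\mu/(f+\mu)\}$, with $b_\mu$ chosen so that $\int h_\mu=1$. This function minimizes $(f+\mu)h^2-2b_\mu h$ pointwise over $h\in[0,k]$. It therefore minimizes $\eta+\mu(k-1)\gamma$ over all $h$ with $0\le h\le k$ and $\int h=1$. Its value $\gamma_\mu$ of $\gamma$ is continuous in $\mu$ and tends to zero as $\mu\to\infty$.

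Let $g$ be admissible and non-constant. If $\gamma(g)\ge\gamma_0$, take $\mu=0$. Otherwise, take $\mu$ with $\gamma_\mu=\gamma(g)$. In both cases, passing to $h_\mu$ increases neither $\eta$ nor $\gamma$, so it does not increase $\mathcal V_\nu$.

With $\kappa=b_\mu/k$ and $t=\kappa-\mu$, we have $h_\mu=k\kappa/\{(f-t)_++\kappa\}$. Moreover $\int\mathbb I(f\le t)<1/k$, because $h_\mu$ equals $k$ on that set and is positive elsewhere. Constant $g$ is the limit $t\to-\infty$, and the proof of (a) lets us discard $t<0$. This gives one inequality. Approximation by Fejér means gives the other.

**(c)** We have
$$\frac1{\Psi_g(\theta)}=\frac{1-\theta}{\Psi_g(0)}+\frac\theta{\Psi_g(1)}.$$
By (a), it is enough to prove the bound at $\theta=0$. Rescale $f$ so that $\kappa(f)=1$. Put $y=1/(1+f)$ and $z=\kappa(g)/\{g+\kappa(g)\}$. Then $\int y=\int z$, $\eta(f)=k^2\int fy^2$ and $\eta(g)=k^2\int fz^2$.

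Let $t=2-\sqrt3$ and $\alpha=2\sqrt3-3$, so that $\alpha=1-2t=2t-t^2$. We claim that, for all $f>0$ and $z\in[0,1]$,
$$fz^2-2t(z-y)\ge\alpha fy^2.\tag{S2}$$

If $f\ge t$, the left side is at least $2ty-t^2/f=fy^2(2r-r^2)$, where $r=t+t/f\in[t,1+t]$. By concavity, $2r-r^2\ge\min(2t-t^2,1-t^2)=\alpha$.

If $f<t$, the left side is smallest at $z=1$. There it equals $f(1-2ty)\ge\alpha f\ge\alpha fy^2$.

Integrating (S2) gives $\eta(f)\le\eta(g)/\alpha$, and $1/\alpha=1+2/\sqrt3$.

For sharpness, let $y=1-(1-t)(k-1)\varepsilon$ on a symmetric set $E$ of frequencies, and $y=\varepsilon$ elsewhere. Choose $E$ so that $\int y=1/k$, and put $f=1/y-1$. Write $M=(1-1/k)\varepsilon$. As $\varepsilon\to0$, the measure of $E$ is $1/k-tM+O(\varepsilon^2)$, and
$$\int fy^2=\int y(1-y)\sim(2-t)M.$$
Take $g$ to be the indicator of the complement of $E$. Then $z=1$ on $E$, and $\int z=1/k$ forces $z\sim t\varepsilon$ elsewhere. Hence $\int fz^2\sim(1-t+t^2)M$. The ratio tends to
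$$\frac{2-t}{1-t+t^2}=1+\frac2{\sqrt3}.$$
For each fixed $\varepsilon$, Fejér means of $f$ and $g$ give admissible densities whose ratio is arbitrarily close to that of $f$ and $g$.

**(d)** Since $\int h=1$,
$$\mathcal V_\nu(g)\ge\eta(g)=H+\int f\,(h-H/f)^2.$$
Because $h\le k$, the last integral is bounded away from zero if $k\min f<H$. Otherwise $g=f-H/k$ is non-negative, with $\kappa=H/k$ and $h=H/f$. It is admissible if $k\min f>H$, and it is a limit of admissible densities in the boundary case. ∎

## S3 Proof of Corollary 3.1

*Size of the leading term.* By the ε-net theorem (Haussler and Welzl, 1987), with probability tending to one every box of volume at least $C\log n/n$ contains an observation. On this event, every box with at most $k$ observations has volume at most $v_n=C'\log n/n$. We use this event for the leading term and for the bias.

Following Lin and Jeon (2006), put $W_i(x)=\mathbb P_\Theta(i\in L)/k$, where $L$ is the leaf of $x$. Then $\sum_iW_i=1$ and $\sum_iW_i^2=\omega(x)$. If $W_i(x)>0$, then $\prod_j|x_j-X_{ij}|\le v_n$. The set of such $x$ has volume at most $Cv_n\log^{D-1}n$. The Cauchy–Schwarz inequality gives
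$$\int\omega(x)\,dx\ge c/\log^Dn.\tag{S3}$$

*A random leaf.* We use the Beta representation of median cells, as in Duroux and Scornet (2018). Descend a tree by fair coin flips. Suppose the current node holds $2r$ points that are conditionally i.i.d. uniform on a box containing its cell. Condition on the nearest order statistic on the other side of the cut. The child's $r$ points are then i.i.d. uniform on a box containing the child's cell. The side that was cut shrinks by an independent factor $\xi_r\sim\operatorname{Beta}(r+1,r)$.

We have $\mathbb E\xi_r^2\le1/2$ and $\mathbb E|\log(2\xi_r)|\le Cr^{-1/2}$, where $r$ runs through $k,2k,\dots,k2^{q-1}$. The first bound gives
$$\mathbb E\,2^{-q}\sum_L\operatorname{diam}(L)^2\le D\{1-1/(2D)\}^q\le Cn^{-c}.\tag{S4}$$
Let $M_i$ count the cuts on the first coordinate along the path of observation $i$. The second bound is summable over $r$, so a uniformly chosen pair $i\sim j$ satisfies
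$$\mathbb E\big|M_i+\log_2|X_{i1}-X_{j1}|\big|\le C.\tag{S5}$$

*Bias.* Let $m^\circ$ be the step function equal to $m$ at the center of each cell. GLS reproduces $m^\circ$ exactly, and $\|P\|\le C$. The integrated squared bias of a tree is therefore at most $Cv_n\sum_L\operatorname{diam}(L)^2$. By (S4) and Jensen's inequality, that of the forest is $O_p(n^{-c})$.

*Overlap.* For $t\ge1$, call a pair $i\sim j$ bad if the absolute value in (S5) exceeds $t$. The expected fraction of bad pairs is at most $C/t$. A pair that shares a leaf in both trees, and is bad in neither, has $|M_i-M_i'|\le2t$. Given the covariates, $M_i$ and $M_i'$ are independent $\operatorname{Bin}(q,1/D)$ variables. Hence $\mathbb E\theta\le C/t+Ct/\sqrt q$, which tends to zero for $t=q^{1/4}$.

It remains to handle the reweighting in $\nu_x$. Fix a depth $j$. Condition on $\mathcal X$ and on the first $j$ split directions along the path of $x$ in both trees. Given $\mathcal X$, each choice of these directions has probability $D^{-2j}$.

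Observations in the two depth-$j$ cells of $x$ contribute at most $2^{1-j}$ to $\theta$. The remaining contribution depends only on directions outside the subtrees rooted at those cells. It is therefore conditionally independent of $|L\cap L'|$, and its conditional mean is at most $D^{2j}\mathbb E(\theta\mid\mathcal X)$. Thus
$$\sup_x\int\theta\,d\nu_x(\theta)\le2^{1-j}+D^{2j}\,\mathbb E(\theta\mid\mathcal X).$$
Letting $q\to\infty$ and then $j\to\infty$ shows that the left side is $o_p(1)$. Together with (6), (S3) and the bias bound, this gives
$$\operatorname{MISE}(g)=\{\eta(g)+o_p(1)\}\int\omega(x)\,dx.$$
Since $\eta(1)=\int f$, the corollary follows. ∎

## S4 Proof of Proposition 3.1

Condition on $\mathcal X,\Theta,\Theta'$, and fix one partition from each list. With $T$ as in Section 5.3, put
$$F_1=n^{-1}(P\epsilon)^\top P'\epsilon,\qquad F_2=n^{-1}(BT\epsilon)^\top B'T'\epsilon.$$
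Apply (12) to each row, indexing the rows by covariate values. Up to $O(n^{-c})$, the means of $F_1$ and $F_2$ over $(\sigma,\epsilon)$ are
$$\frac{1+(k-1)\theta}{k^2}\Psi_g(\theta)\qquad\text{and}\qquad\frac{\theta}{k-1}\Psi_g(\theta).$$

Given $\sigma$, each $F_j$ is a Gaussian quadratic form whose matrix has norm at most $C/n$. By Bernstein's inequality, it deviates from its conditional mean by more than $t$ with probability at most $2e^{-cn\min(t,t^2)}$.

A transposition in $\sigma$ changes $Z$ by rank at most one, and hence $P$ by rank at most two. The same holds for $BT=P-\kappa U$. The conditional means, which are normalized traces, therefore change by at most $C/n$. Maurey's (1979) inequality states that a function of a uniform permutation, changing by at most $b$ under each transposition, deviates from its mean by more than $t$ with probability at most $2\exp\{-ct^2/(nb^2)\}$. Combining the two bounds gives
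$$\mathbb P(|F_j-\mathbb EF_j|>t)\le4e^{-cn\min(t,t^2)}.$$
The expected maximum deviation over at most $e^{2a_n}$ pairs is thus at most $C\sqrt{a_n/n}$. This covers the selected pair, and averaging $F_1$ over $\Theta,\Theta'$ proves (8).

For (9), write $\mathbf m=(m(X_i))_i$. By (2),
$$\Sigma^{-1}(Y-\hat{\mathbf m})-(\Sigma+\kappa I)^{-1}\epsilon=\mathbb E_\Theta U\mathbf m-(\Sigma+\kappa I)^{-1}\mathbb E_\Theta BT\epsilon.$$
The matrix $U$ has bounded norm and annihilates vectors that are constant on leaves. The first term therefore contributes at most $C\Delta_n$. The second contributes at most $C\,\mathbb EF_2\le C(\mathbb E\theta+r_n)$, with $F_2$ evaluated at the selected pair. ∎

## S5 Examples

**Proof of Proposition 3.2.** The entries of the precision matrix are the Fourier coefficients of $1/f$, and its diagonal is $1/H$. Diagonal dominance gives $1/f<2/H$, which is the first claim.

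Equation (5) now gives $1/k\ge\kappa/(H+2\kappa)$, so $\kappa\le H/(k-2)$. Hence $u=f/(f+\kappa)$ lies in $[1-2/k,1]$. Under the probability density $H/f$, we have $\eta(f)/H=\mathbb Eu^2/(\mathbb Eu)^2$. For a variable with values in $[a,1]$, this ratio is at most $(1+a)^2/(4a)$, since $u^2\le(1+a)u-a$. Taking $a=1-2/k$ proves the bound. ∎

**Derivation of (10).** Rescale so that $H=1$. At frequency $\zeta$, we have $1/f=1-r\cos\zeta$, with $r^2=1-w$. For every $\kappa>0$,
$$\int\frac f{f+\kappa}=(1+2\kappa+w\kappa^2)^{-1/2}.$$
Setting this equal to $1-1/k$, with $v=(k-1)\kappa$, gives $wv^2+2(k-1)v=2k-1$. This is the first formula. Differentiating the display in $\kappa$ gives
$$\eta(f)=k^2\kappa^2(1+w\kappa)(1-1/k)^3,$$
which is the second. ∎
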